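# The Exact Limits of Bayes-Optimal In-Context Prediction for Gaussian State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an in-context learner converge to the Bayes-optimal predictor of every linear Gaussian state space model when nothing bounds the latent dimension? With almost-sure convergence, this is the long-standing open problem of strongly consistent forecasting for stationary Gaussian processes. We prove that the answer is no, and we determine exactly what is possible instead. A single predictor can converge almost surely for every such process along a given set of context lengths if and only if the set has boundedly many points in each dyadic interval. The positive direction needs no stability, mixing, invertibility or ergodicity. The negative direction holds arbitrarily close to white noise, even for a learner that knows the task prior. We also locate the critical amount of memory. Suppose the spectral density is bounded above and below, and truncating the past to $k$ observations costs at most $(c+o(1))/\log k$ in mean squared error. Then the minimax limiting error is exactly $\sqrt{2c}$.

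## 1 Introduction

Zhang and Xing [1] propose Bayesian sequential prediction as the principle behind in-context learning (ICL) in selective state space models. Their tasks are linear Gaussian state space models (LG-SSMs) of a fixed latent dimension, and their consistency claim concerns convergence in probability.

A learner is not told the latent dimension, however, and it predicts at every position of one growing context. The natural question is whether its predictions approach those of the true Kalman filter along that context, whatever the system.

Once infinite latent dimension is allowed, LG-SSMs generate all stationary Gaussian processes. The question becomes whether some predictor $g$ satisfies
$$
g_k(x_1,\dots,x_k)-\mathbb E[x_{k+1}\mid x_1,\dots,x_k]\longrightarrow0\quad\text{almost surely}\tag{1}
$$
for every stationary ergodic Gaussian process. Schäfer [2] proved (1) under additional conditions in 2002. The general case is stated as open by Biau, Bleakley, Györfi and Ottucsák [3, §2.5], and it is the subject of a paper by Györfi and Sancetta [4].

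We settle this problem through three results.

First, we construct one predictor with a finite-sample guarantee for every stationary Gaussian process. It learns to use $p$ lags once the context is a large multiple of $p$. The bound contains no condition number, no mixing time and no factor $\log p$ (Theorem 1).

Second, we prove that (1) is impossible and characterize the sets of context lengths along which it is possible. For example, it can be achieved along $k=2^j$, but not along $k=\lfloor2^{j^{0.99}}\rfloor$. Over all lengths, the errors exceeding any fixed tolerance can be confined to a set with $\sum1/k<\infty$, and the weight $1/k$ is optimal (Theorem 2).

Third, we find the exact limiting error as a function of the memory of the process (Theorem 3).

## 2 Related Work

### 2.1 Universal Prediction of Stationary Processes

Bailey [5] and Ryabko [6] showed that (1) cannot hold for all stationary ergodic processes. Their counterexamples have finite alphabets and do not decide the Gaussian case. Positive results for general processes concern time averages or data-dependent stopping times; see the survey [7].

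For Gaussian processes, Györfi and Lugosi [8] proved universal consistency of the time-averaged squared loss. The positive results on (1) in [2, 4] impose summability and tail conditions on the coefficients of the process. Our upper bound in Theorem 3 follows the same route of autoregressive approximation. Its new features are an order as large as $k^{1-o(1)}$, which the exact constant requires, and a matching lower bound.

### 2.2 Learning Kalman Filters and Autoregressions

Nonasymptotic bounds for autoregressive approximation are known under regularity assumptions [9]. Regret bounds against the Kalman filter [10, 11] depend on a finite latent dimension and on properties of the filter. These results control mean or cumulative error, which does not decide (1). We use none of the theorems of [1].

### 2.3 Bayesian Mixtures and Forecasting

Our universal predictor combines three existing ideas. The weighting of polynomials by Mahler measure, and the integral that normalizes it, are due to Chern and Vaaler [12]. The forecasting rule is an instance of defensive forecasting [13]. Aggregating an online predictor over suffixes of a stationary sample is used, for example, in [14]. The new ingredient is Lemma 1, which shows that the Mahler weighting is a good prior for every stationary covariance at once.

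## 3 Problem Formulation and Preliminaries

A **task** is a real, centered, stationary Gaussian process $(x_t)$. This includes the stationary scalar output of an LG-SSM of any dimension. For a context $(x_1,\dots,x_k)$, define the **oracle** and its risk by
$$
m_k=\mathbb E[x_{k+1}\mid x_1,\dots,x_k],\qquad \sigma_k^2=\mathbb E(x_{k+1}-m_k)^2 .
$$
For an LG-SSM, $m_k$ is the Kalman prediction with the true parameters. The numbers $\sigma_k^2$ decrease to a limit $\sigma_\infty^2$. We measure memory by
$$
\operatorname{mem}(x)=\limsup_{k\to\infty}\,(\sigma_k^2-\sigma_\infty^2)\log k .
$$

Integrals over frequencies use $d\omega/2\pi$. A task is **regular** if it has a spectral density bounded above and bounded away from zero. Every stable finite-dimensional LG-SSM with nondegenerate observation noise is regular. Conversely, a regular task is a moving average plus independent white noise, so it is an LG-SSM whose state is a possibly infinite shift register.

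### 3.1 Predictors

A **predictor** is any sequence of measurable, possibly randomized, functions $g_k(x_1,\dots,x_k)$. Our lower bounds therefore cover every architecture and every meta-training procedure. Our upper bounds use two specific predictors.

**The universal predictor.** For $a\in\mathbb C^p$, let $\zeta_1,\dots,\zeta_p$ be the roots of $z^p-\sum_ja_jz^{p-j}$. Its Mahler measure is $M(a)=\prod_i\max(1,|\zeta_i|)$. Let $\nu_p$ be the probability measure on $\mathbb C^p$ with density proportional to $M(a)^{-4p}$.

An expert is a triple $e=(p,a,q)$ with integers $p,q\ge1$ and $a\in\mathbb C^p$. Its forecast is
$$
y_t(e)=\operatorname{Re}\sum_{j=1}^{\min(p,t)}a_jx_{t+1-j}.
$$
The initial distribution $W_0$ draws $(p,q)$ with probability $2^{-p-q}$ and then draws $a\sim\nu_p$.

Put $\lambda_q=1/(2q^2)$. Let $\varphi_q$ be the odd continuous function that equals $0$ on $[0,1/q]$, equals $1$ on $[2/q,\infty)$, and is linear in between. At time $t\ge0$, choose $b_t=b_t(x_1,\dots,x_t)$ to solve
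$$
\int\lambda_q\,\varphi_q(y_t(e)-b_t)\,W_t(de)=0 .\tag{2}
$$
The left side is continuous and nonincreasing in $b_t$, with limits of opposite signs. Its zeros form a compact interval, and we take the midpoint. Then update
$$
W_{t+1}(de)=\big[1+\lambda_q\,\varphi_q(y_t(e)-b_t)\operatorname{sign}(x_{t+1}-b_t)\big]W_t(de).\tag{3}
$$
By (2), each $W_t$ is a probability measure. Finally, run this rule on the suffixes of the context and set
$$
g_k^{\rm U}=\operatorname{median}\{\,b_t(x_{k-t+1},\dots,x_k):0\le t<k\,\}.
$$

**The Yule–Walker predictor.** Let $p=\lfloor k/\log^4k\rfloor$ and $\hat\gamma_j=k^{-1}\sum_{t\le k-|j|}x_tx_{t+|j|}$. With $\hat\Gamma_p=(\hat\gamma_{i-j})_{i,j\le p}$, set
$$
g_k^{\rm YW}=(\hat\gamma_1,\dots,\hat\gamma_p)\,\hat\Gamma_p^{-1}(x_k,\dots,x_{k-p+1})^\top .
$$
When this is undefined, predict $0$.

### 3.2 Priors over Tasks

As in meta-learning, a **prior** is a distribution over tasks. A statement that holds almost surely under a prior holds almost surely for almost every task drawn from it. The predictor may depend on the prior. In particular, it may be the posterior predictive mean, which minimizes the squared-error meta-training objective.

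## 4 Main Theoretical Results

We first give a prior bound valid for all tasks and derive the universal guarantee. We then show how to hide one time scale from every learner. These two facts yield the dichotomy and the memory threshold.

### 4.1 One Prior for All Linear Filters

Write $R(a)=\mathbb E\,|x_{t+1}-\sum_{j\le p}a_jx_{t+1-j}|^2$.

**Lemma 1 (Universal Prior Lemma).** *For every task with variance at most $v$, every $p\ge1$ and every $\tau>0$,*
$$
\nu_p\{a:R(a)\le\sigma_p^2+2\tau\}\ \ge\ \Big(\frac{\tau}{8(v+\tau)}\Big)^p .
$$

*Proof Sketch.* The nearly optimal filters form an ellipsoid. Their coefficients can be very large, but Jensen's inequality bounds their Mahler measure. The volume of the ellipsoid and the normalizing constant of $\nu_p$ both contain a factor $1/p!$, and these factors cancel. The complete proof is in Appendix A.1.

### 4.2 Theorem 1: A Universal Finite-Sample Guarantee

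**Theorem 1.** *For all $\delta,v>0$ there are constants $C,c>0$ such that, for every task with variance at most $v$ and all $1\le p\le k$,*
$$
\mathbb P\big(|g_k^{\rm U}-m_k|>\delta\big)\le C\exp\Big(-\frac{c}{\sigma_p^2-\sigma_k^2}\Big)+C\,\frac pk\log\frac{2k}{p},\tag{4}
$$
*where $\exp(-c/0)=0$. Moreover,*
$$
\sum_{j\ge0}\ \max_{2^j\le k<2^{j+1}}\mathbb P\big(|g_k^{\rm U}-m_k|>\delta\big)\le C .\tag{5}
$$

*Proof Intuition.* When an expert is close to the oracle and $b_t$ is far from it, the expert's log weight increases in expectation. Total weight is conserved, so Lemma 1 limits how often this happens. A fixed expert differs from the oracle by a Gaussian variable, which gives the exponential term. Bound (5) follows because the total decrease of $\sigma_k^2$ over all scales is at most $v$. See Appendix A.2.

### 4.3 Theorem 2: The Dichotomy

**Lemma 2 (Hidden Scale Lemma).** *There is an absolute constant $C$ with the following property. For every sufficiently small $\eta>0$ and every $\beta>0$, there are $s_0>0$ and $N_0$ such that, whenever $0<s\le s_0$ and $n\ge N\ge N_0$, there is a random real even trigonometric polynomial $\psi$, taking finitely many values, for which the following hold.*

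1. *$\deg\psi<3n$, $\ \|\psi\|_\infty\le5s$ and $\|\psi\|_2^2\le(1+\eta)s^2$.*
2. *Let $f^\circ$ be a real even trigonometric polynomial with $\deg f^\circ<n$ and $\|f^\circ-1\|_\infty\le\eta$. Draw a task with spectral density $f^\circ+\psi$. For every predictor $g$ and every set $T$ of $N$ integers in $[n,2n)$,*
$$
\mathbb P\Big(\max_{k\in T}|g_k-m_k|>(1-C\eta)\,s\sqrt{\log N}\Big)\ge1-\beta .
$$

**Theorem 2.** *Let $w_k\in[0,1]$ be weights, and put $w^*=\sup_j\sum_{2^j\le k<2^{j+1}}w_k$.*

1. *If $w^*<\infty$, then for every task and every $\delta>0$,*
$$
\sum_kw_k\mathbf 1\{|g_k^{\rm U}-m_k|>\delta\}<\infty\quad\text{almost surely}.
$$
2. *If $w^*=\infty$, then for every $\eta>0$ there is a prior on tasks with continuous spectral densities in $[1-\eta,1+\eta]$ such that, for every predictor $g$ and every $\delta>0$,*
$$
\sum_kw_k\mathbf 1\{|g_k-m_k|>\delta\}=\infty\quad\text{almost surely}.
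$$

*Proof Strategy.* Part 1 follows from (5). For Lemma 2, we raise or lower the spectrum by $s$ independently on many narrow bands. A context of length $2n$ reveals almost nothing about any one choice. Together, the choices move each oracle prediction by about $s/\sqrt2$, and the largest of $N$ such moves is about $s\sqrt{\log N}$. Part 2 stacks these perturbations at widely separated scales, with $s\to0$ and $s\sqrt{\log N}\to\infty$. See Appendices A.3 and A.4.

Gaussian processes with a spectral density are ergodic. Taking $w$ to be an indicator therefore gives the answer to the problem of [3, 4].

**Corollary.** *Let $\mathcal K$ be an infinite set of context lengths. Some predictor satisfies (1) along $\mathcal K$ for all centered stationary ergodic Gaussian processes if and only if*
$$
\sup_j\,|\mathcal K\cap[2^j,2^{j+1})|<\infty .
$$
*In particular, for every predictor there is such a process with $\limsup_k|g_k-m_k|=\infty$ almost surely.*

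### 4.4 Theorem 3: The Sharp Memory Threshold

**Theorem 3.** *Let $0\le c<\infty$.*

1. *For every regular task with $\operatorname{mem}(x)\le c$,*
$$
\limsup_k|g_k^{\rm YW}-m_k|\le\sqrt{2c}\quad\text{almost surely}.
$$
2. *For every $\eta>0$ there is a prior on regular tasks with $\operatorname{mem}(x)\le c$ under which every predictor satisfies*
$$
\limsup_k|g_k-m_k|\ge(1-\eta)\sqrt{2c}\quad\text{almost surely}.
$$

Thus, among regular tasks, strong consistency is possible under the condition $\sigma_k^2-\sigma_\infty^2=o(1/\log k)$ and impossible under $O(1/\log k)$.

*Proof Strategy.* The Yule–Walker estimation error is an odd function of the context. We show that it has a small Lipschitz constant on a set of high probability, so Gaussian concentration makes it negligible. The remaining error is Gaussian with variance at most $(c+o(1))/\log k$. The lower bound uses Lemma 2 with $s^2\approx2c/\log n$. See Appendix A.5.

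## 5 Discussion and Future Work

### 5.1 Broader Implications

Exact Bayesian inference under the correct prior need not track the true filter along a context. This limit comes from the information in the context, so no architecture or amount of meta-training removes it. The tasks in Lemma 2 are LG-SSMs of dimension $O(n)$, so the same obstruction appears in finite dimension when the dimension is comparable to the context length.

Theorem 3 also bears on the comparison between inference and optimization in [1]. Under our minimax criterion, a pooled least-squares fit on enough lags is optimal, including the constant.

### 5.2 Limitations and Future Directions

Our upper bounds concern scalar observations. We make no claim that $g^{\rm U}$ is computationally efficient or that gradient training finds it.

Theorem 3(1) assumes regularity. For an arbitrary task with $\operatorname{mem}(x)=0$, bound (4) with $p=\lceil k^\alpha\rceil$ and arbitrarily small $\alpha$ shows that $g^{\rm U}$ almost surely makes at most $k^{o(1)}$ errors larger than $\delta$ up to time $k$. Whether some predictor makes finitely many on this whole class remains open.

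## References

[1] D. Zhang and J. Xing. Bayesian optimality of in-context learning with selective state spaces. arXiv:2602.17744, 2026.

[2] D. Schäfer. Strongly consistent online forecasting of centered Gaussian processes. *IEEE Trans. Inform. Theory* 48, 2002.

[3] G. Biau, K. Bleakley, L. Györfi and G. Ottucsák. Nonparametric sequential prediction of time series. arXiv:0801.0327, 2008.

[4] L. Györfi and A. Sancetta. An open problem on strongly consistent learning of the best prediction for Gaussian processes. In *Topics in Nonparametric Statistics*, Springer, 2014.

[5] D. H. Bailey. *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford, 1976.

[6] B. Ryabko. Prediction of random sequences and universal coding. *Problems Inform. Transmission* 24, 1988.

[7] G. Morvai and B. Weiss. On universal algorithms for classifying and predicting stationary processes. *Probab. Surveys* 18, 2021.

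[8] L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*, Kluwer, 2002.

[9] A. Goldenshluger and A. Zeevi. Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.* 29, 2001.

[10] A. Tsiamis and G. Pappas. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* 68, 2023.

[11] P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.

[12] S.-J. Chern and J. Vaaler. The distribution of values of Mahler's measure. *J. Reine Angew. Math.* 540, 2001.

[13] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[14] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*, 2021.

[15] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.

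## Appendix A.1: Complete Proof of Lemma 1

### The normalizing constant

The map from roots to coefficients is $p!$-to-one almost everywhere, with real Jacobian $\prod_{i<j}|\zeta_i-\zeta_j|^2$. Expand the Vandermonde determinant and use the orthogonality of monomials under radial weights. This gives
$$
\int_{\mathbb C^p}M(a)^{-4p}da=\prod_{j=1}^p\int_{\mathbb C}\frac{|\zeta|^{2j-2}}{\max(1,|\zeta|)^{4p}}\,d\zeta=\prod_{j=1}^p\pi\Big(\frac1j+\frac1{2p-j}\Big)\le\frac{(2\pi)^p}{p!}.
$$

### The case $\sigma_p^2\ge\tau$

The covariance matrix of $p+1$ consecutive observations has determinant $\prod_{j=0}^p\sigma_j^2>0$. By the Yule–Walker construction, it is also the covariance matrix of a stationary AR($p$) process with innovation variance $\sigma_p^2$. The spectral density $f_p$ of that process satisfies $\int\log f_p=\log\sigma_p^2$.

Let $H_a(\omega)=1-\sum_ja_je^{-ij\omega}$. Jensen's formula gives $\int\log|H_a|=\log M(a)$. Jensen's inequality then gives
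$$
R(a)=\int|H_a|^2f_p\ge\sigma_p^2M(a)^2 .
$$
Hence $M(a)^2\le2$ on the set $E=\{R\le\sigma_p^2+\tau\}$.

Let $\Gamma_p$ be the $p\times p$ covariance matrix and $a^\star$ the optimal filter. Then $R(a)=\sigma_p^2+(a-a^\star)^*\Gamma_p(a-a^\star)$, so
$$
\operatorname{vol}(E)=\frac{(\pi\tau)^p}{p!\det\Gamma_p}\ge\frac{(\pi\tau/v)^p}{p!}.
$$
Since $M(a)^{-4p}\ge4^{-p}$ on $E$, we obtain $\nu_p(E)\ge(\tau/8v)^p$.

### The case $\sigma_p^2<\tau$

Add independent white noise of variance $u$. The risk becomes $R(a)+u(1+\|a\|^2)$. Its minimum over $a$ is continuous in $u\ge0$ and is at least $u$, so it equals $\tau$ for some $u\le\tau$.

Apply the first case to this process, whose variance is at most $v+\tau$. Every filter in the resulting ellipsoid has $R(a)\le2\tau$. ∎

## Appendix A.2: Complete Proof of Theorem 1

Constants here depend only on $\delta$ and $v$.

### Stage 1: The online forecasts

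Choose $q$ so large that $3/q\le\delta/2$ and $\lambda_q\le\kappa/2$, where
$$
\kappa=\mathbb P\big(|\mathcal N(0,v)|\le1/(2q)\big).
$$
This is possible because $\kappa$ has order $1/q$. Write $\lambda=\lambda_q$, $\tau=p/k$ and $\Delta=\sigma_p^2-\sigma_k^2$.

Let $E$ be the set of experts $(p,a,q)$ with these values of $p,q$ and with $R(a)\le\sigma_p^2+2\tau$. Let $\rho$ be $W_0$ conditioned on $E$, and let $\ell_t(e)$ be the logarithm of the bracket in (3). Since $W_k(E)\le1$, Jensen's inequality and Lemma 1 give
$$
\int\sum_{t<k}\ell_t(e)\,\rho(de)\le\log\frac1{W_0(E)}\le Cp\log\frac2\tau\tag{6}
$$
on every sample path.

Fix $e\in E$ and write $\varphi=\varphi_q(y_t(e)-b_t)$. Let $A_t$ be the event $|y_t(e)-m_t|\le1/(2q)$.

On $A_t$, if $\varphi\ne0$, then $m_t-b_t$ has the sign of $\varphi$ and modulus greater than $1/(2q)$. Given $x_1,\dots,x_t$, the next observation has law $\mathcal N(m_t,\sigma_t^2)$ with $\sigma_t^2\le v$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get, on $A_t$,
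$$
\mathbb E[\ell_t(e)\mid x_1,\dots,x_t]\ge\lambda\kappa|\varphi|-\lambda^2\varphi^2\ge\tfrac12\lambda\kappa|\varphi| .
$$
Moreover, $|\varphi|=1$ on $A_t\cap\{|b_t-m_t|>3/q\}$. Off $A_t$ we have $\ell_t(e)\ge-2\lambda$. Together these bounds yield
$$
\mathbb P(|b_t-m_t|>\delta/2)\le\frac{2}{\lambda\kappa}\,\mathbb E\,\ell_t(e)+\Big(1+\frac4\kappa\Big)\mathbb P(A_t^c).
$$

For $p\le t<k$, the variable $y_t(e)-m_t$ is centered Gaussian. By orthogonality its variance is at most $R(a)-\sigma_t^2\le\Delta+2\tau$. For $t<p$, use $\mathbb P(A_t^c)\le1$. Sum over $t$, integrate over $\rho$ and apply (6):
$$
\frac1k\sum_{t<k}\mathbb P(|b_t-m_t|>\delta/2)\le C\tau\log\frac2\tau+Ce^{-c/(\Delta+2\tau)}.\tag{7}
$$

### Stage 2: The final position

Let $m_{k,t}=\mathbb E[x_{k+1}\mid x_{k-t+1},\dots,x_k]$. By stationarity, $b_t(x_{k-t+1},\dots,x_k)-m_{k,t}$ has the law of $b_t-m_t$. For $t\ge p$, the variable $m_{k,t}-m_k$ is centered Gaussian with variance $\sigma_t^2-\sigma_k^2\le\Delta$.

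If the median is more than $\delta$ from $m_k$, then so are at least half of the $k$ forecasts. By Markov's inequality, $\mathbb P(|g_k^{\rm U}-m_k|>\delta)$ is therefore bounded by an expression of the form on the right of (7). Finally,
$$
e^{-c/(\Delta+2\tau)}\le e^{-c/(2\Delta)}+e^{-c/(4\tau)}\le e^{-c/(2\Delta)}+C\tau .
$$
This proves (4).

### Stage 3: Summing over scales

Let $\varepsilon_i=\sigma_{2^i}^2-\sigma_{2^{i+1}}^2$, so that $\sum_i\varepsilon_i\le v$. Let $P_j$ be the $j$th term of (5), and put $S_j(r)=\sum_{i=j-r}^j\varepsilon_i$. Taking $p=2^{j-r}$ in (4) gives
$$
P_j\le C\big(S_j(r)^2+2^{-r/2}\big),\qquad0\le r\le j.
$$

At most $v$ indices have $\varepsilon_j>1$. For any other $j$, take the largest $r\le j$ with $S_j(r)\le2^{-r/4}$. Then $P_j\le2C\,2^{-r/2}$. If $r<j$, maximality gives
$$
\sum_{i\le j}2^{-(j-i)/4}\varepsilon_i\ge2^{-(r+1)/4}S_j(r+1)>2^{-(r+1)/2}.
$$
Whether $r<j$ or $r=j$, it follows that
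$$
P_j\le C'\Big(2^{-j/2}+\sum_{i\le j}2^{-(j-i)/4}\varepsilon_i\Big).
$$
Summing over $j$ proves (5). ∎

## Appendix A.3: Complete Proof of Lemma 2

Here $C$ and the constants in $O(\cdot)$ are absolute. "With high probability" means with probability tending to one as $N\to\infty$ and $s\to0$, for fixed $\eta$, uniformly in $n\ge N$, $f^\circ$, $T$ and the predictor. We assume $5s\le\eta$.

We use the following special case of [15, Proposition 2.1].

> Let $Y_1,\dots,Y_G$ be independent centered vectors in $\mathbb R^d$, with $G\ge4$ and $d\ge3$. Suppose their coordinates are bounded by $B\ge1$, and each coordinate of $S=G^{-1/2}\sum_hY_h$ has variance at least $1/4$. Let $Z$ be centered Gaussian with the covariance of $S$. Then every axis-parallel rectangle $A$ satisfies
> $$|\mathbb P(S\in A)-\mathbb P(Z\in A)|\le C\big(B^6\log^7(dG)/G\big)^{1/6}.$$

### Stage 1: The perturbation

Let $K=\lceil8/\eta^2\rceil$ and $G=\lfloor(2n-1)/K\rfloor$. Put $\omega_\ell=2\pi\ell/(4n)$ for $\ell$ modulo $4n$. Draw independent uniform signs $\xi_1,\dots,\xi_G$. Set $\chi_\ell=\chi_{-\ell}=\xi_h$ for $(h-1)K<\ell\le hK$, and set the remaining $\chi_\ell$ to zero. Define the real, even, $4n$-periodic sequence
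$$
c_j=\frac s{4n}\sum_\ell\chi_\ell e^{ij\omega_\ell}.
$$

The cyclic sequence $\chi$ has at most $2G+2$ jumps, each of size at most $2$. Parseval's identity, applied to $\chi$ and to its differences, gives
$$
\sum_{j\bmod4n}c_j^2=\frac{GK}{2n}s^2\le s^2,\qquad\sum_{j\bmod4n}c_j^2\,|1-e^{i\omega_j}|^2\le\frac{8s^2}K.\tag{8}
$$
Since $|1-e^{i\omega_j}|^2\ge2$ for $n\le j\le3n$,
$$
\sum_{j=n}^{3n}c_j^2\le\eta^2s^2/2.\tag{9}
$$

Let $F_r\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|j|/r)_+$. Define
$$
\psi(\omega)=\frac s{4n}\sum_\ell\chi_\ell\,(3F_{3n}-2F_{2n})(\omega-\omega_\ell).
$$
Its Fourier coefficients equal $c_j$ for $|j|\le2n$, vanish for $|j|\ge3n$, and have modulus at most $|c_j|$ in between. Thus (8) and (9) give the bound on $\|\psi\|_2$. For $r\le4n$ we have $(4n)^{-1}\sum_\ell F_r(\omega-\omega_\ell)=1$, so $\|\psi\|_\infty\le5s$. This proves part 1.

### Stage 2: A product posterior

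Given $\xi$, let $x=(x_1,\dots,x_{4n})$ be centered Gaussian with a circulant covariance whose eigenvalues are $f^\circ(\omega_\ell)+s\chi_\ell$. These lie in $[1-2\eta,1+2\eta]$.

Because $\deg f^\circ<n$, the covariance at lags below $2n$ is exactly that of the density $f^\circ+\psi$. We may therefore use $x_1,\dots,x_{2n}$ as the observations and allow the predictor to see all of $x$.

The Fourier coefficients of $x$ at $\ell=0,\dots,2n$ are independent given $\xi$, and each depends on at most one sign. Hence the signs are independent given $x$. Write $\bar\xi_h=\mathbb E[\xi_h\mid x]$.

The quantity $\mathbb E|\bar\xi_h|$ is the total variation distance between the two possible laws of the $K$ coefficients in band $h$. Their relative entropy is $O(Ks^2)$. By Pinsker's inequality,
$$
\mathbb E\,\bar\xi_h^4\le\mathbb E|\bar\xi_h|\le Cs\sqrt K.\tag{10}
$$

### Stage 3: Linearizing the oracle

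Fix $k\in[n,2n)$. Let $a$ and $a^\circ$ be the order-$k$ oracle coefficients for $f^\circ+\psi$ and $f^\circ$. Let $\Gamma$ and $\Gamma^\circ$ be the corresponding $k\times k$ covariance matrices. The normal equations give
$$
a-a^\circ=\Gamma^{-1}\big((c_1,\dots,c_k)^\top-(\Gamma-\Gamma^\circ)a^\circ\big).
$$
Here $\|\Gamma^{-1}-I\|=O(\eta)$, $\|a^\circ\|=O(\eta)$ and $\|\Gamma-\Gamma^\circ\|\le s$. By (8) and (9), the vector $a-a^\circ$ is within $O(\eta s)$ of $(c_1,\dots,c_n,0,\dots,0)^\top$. Therefore
$$
m_k=m_k^\circ+V_k+R_k,\qquad V_k=\sum_{j=1}^nc_jx_{k+1-j},\tag{11}
$$
where $m_k^\circ$ is a function of $x$ alone. Given $\xi$, the remainder $R_k$ is centered Gaussian with standard deviation $O(\eta s)$. With high probability,
$$
\max_{k\in T}|R_k|\le C\eta s\sqrt{\log N}.\tag{12}
$$

### Stage 4: The posterior covariance

Write $(c_1,\dots,c_n)^\top=D\xi$ for a deterministic $n\times G$ matrix $D$. Parseval's identity gives $\|D\|^2\le Ks^2/(2n)$. By (8), (9), evenness and $\mathbb Ec_0^2\le Ks^2/(2n)$,
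$$
\|D\|_F^2=\mathbb E\|D\xi\|^2=(1+O(\eta))s^2/2 .
$$
Put $u_k=D^\top(x_k,\dots,x_{k-n+1})^\top$, so that $V_k=\langle u_k,\xi\rangle$.

Consider the matrix $\Sigma_{kl}=\mathbb E[\langle u_k,u_l\rangle\mid\xi]$, indexed by $T$. Its diagonal entries are $(1+O(\eta))s^2/2$. For any vector $z$,
$$
z^\top\Sigma z\le\|D\|^2\sum_{j=1}^n\mathbb E\Big[\Big(\sum_kz_kx_{k+1-j}\Big)^2\,\Big|\,\xi\Big]\le Ks^2\|z\|^2 .
$$
So each row of $\Sigma$ has at most $K^2/\eta^2$ entries of modulus greater than $\eta s^2$.

Each $\langle u_k,u_l\rangle$ is a quadratic form in $x$ with operator norm at most $Ks^2/(2n)$. The Hanson–Wright inequality, Gaussian tail bounds and a union bound show that, with high probability, for all $k,l,h$,
$$
|\langle u_k,u_l\rangle-\Sigma_{kl}|\le\eta s^2,\qquad|u_{k,h}|\le Cs\sqrt{K\log n/n}.\tag{13}
$$

Cauchy–Schwarz and (10) also give
$$
\mathbb E\sum_h\bar\xi_h^2u_{k,h}^2\le C(s\sqrt K)^{1/2}s^2 .
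$$
By Markov's inequality, with high probability at least half of the $k\in T$ satisfy $\sum_h\bar\xi_h^2u_{k,h}^2\le\eta s^2$.

From these indices, greedily select a set $T'=T'(x)$ on which $|\langle u_k,u_l\rangle|\le2\eta s^2$ for $k\ne l$. The row bound gives $|T'|\ge N/(2+2K^2/\eta^2)$. For $k,l\in T'$, Cauchy–Schwarz yields
$$
\operatorname{Cov}(V_k,V_l\mid x)=\sum_h(1-\bar\xi_h^2)u_{k,h}u_{l,h}=\frac{s^2}2\big(\mathbf 1\{k=l\}+O(\eta)\big).\tag{14}
$$

### Stage 5: Anticoncentration

Fix an $x$ for which such a set $T'$ exists and the coordinate bound in (13) holds. Fix also the predictor's randomness. The numbers $g_k-m_k^\circ$ are now constants.

Apply the quoted theorem under the posterior to
$$
Y_h=\frac{\sqrt G}{s}(\xi_h-\bar\xi_h)(u_{k,h})_{k\in T'},\qquad B=C\sqrt{\log n}.
$$
Up to an error $o(1)$, uniformly over rectangles, the vector $(V_k-\mathbb E[V_k\mid x])_{k\in T'}$ may be replaced by a centered Gaussian vector $Z$ with covariance (14).

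By Anderson's inequality, for every vector $z$ and every $r>0$,
$$
\mathbb P\big(\max_k|Z_k-z_k|\le r\big)\le\mathbb P\big(\max_k|Z_k|\le r\big).
$$
The correlations of $Z$ are at most $C\eta$, and $\log|T'|\sim\log N$. Slepian's comparison with an equicorrelated vector shows that the right side tends to zero for $r=(1-C'\eta)s\sqrt{\log N}$, with a suitable absolute $C'$. Combining this with (11) and (12) proves part 2. ∎

## Appendix A.4: Complete Proof of Theorem 2

In part 1, the expected sum is at most $Cw^*$ by (5). We turn to part 2, and may assume that $\eta$ is small.

### Stacking the scales

Choose triples $(n_i,N_i,s_i)$ inductively, each admissible in Lemma 2 with $\beta=2^{-i}$. Draw the corresponding $\psi_i$ independently and put
$$
f_i=1+\psi_1+\dots+\psi_i,\qquad f=\lim_if_i .
$$

By continuity in finite dimension, there is $\rho_i>0$ with the following property, for every value of $f_i$. If $\|f-f_i\|_\infty\le\rho_i$, the two laws of $(x_1,\dots,x_{2n_i})$ are within $2^{-i}$ in total variation. In addition, their oracles differ by at most $\eta s_i$ for all $k<2n_i$, except with probability $2^{-i}$.

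We require
$$
n_i\ge3n_{i-1},\qquad s_i\le\eta s_{i-1},\qquad5s_i\le2^{-i}\min(\eta,\rho_1,\dots,\rho_{i-1}).\tag{15}
$$
All requirements hold once $N_i$ and $n_i\ge N_i$ are large enough and $s_i$ is small enough, given the earlier choices. The limit $f$ is continuous and lies in $[1-\eta,1+\eta]$. Its law is our prior.

Condition on $f_{i-1}$, apply Lemma 2, and pass from $f_i$ to $f$. For every predictor and every $N_i$-element set $T\subset[n_i,2n_i)$,
$$
\mathbb P\Big(\max_{k\in T}|g_k-m_k|>\delta_i\Big)\ge1-3\cdot2^{-i},\qquad\delta_i=(1-C\eta)s_i\sqrt{\log N_i}.\tag{16}
$$

### Counting the errors

Take $s_i=(\log N_i)^{-1/4}$, so that $\delta_i\to\infty$. Since $w^*=\infty$, we can take $n_i$ to be an arbitrarily large power of two with
$$
\Omega_i=\sum_{n_i\le k<2n_i}w_k\ge N_i .
$$

Independently of everything else, draw an $N_i$-element set $T\subset[n_i,2n_i)$ with $\mathbb P(k\in T)=N_iw_k/\Omega_i$. To do so, lay half-open intervals of these lengths, each at most one, end to end in $[0,N_i)$. Select those that meet a uniformly shifted copy of $\mathbb Z$.

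Let $E_i=\{k\in[n_i,2n_i):|g_k-m_k|>\delta_i\}$. Averaging (16) over $T$ and applying Markov's inequality shows that, with probability at least $1-6\cdot2^{-i}$,
$$
\frac12\le\mathbb P(T\cap E_i\ne\varnothing\mid E_i)\le\frac{N_i}{\Omega_i}\sum_{k\in E_i}w_k\le\sum_{k\in E_i}w_k .
$$
By Borel–Cantelli, this holds for all large $i$ almost surely. Since $\delta_i\to\infty$, part 2 follows. ∎

## Appendix A.5: Complete Proof of Theorem 3

### Part 1: Upper Bound

Constants here may depend on the bounds on the spectral density. Let $k$ be large, and write
$$
L=\log k,\qquad p=\lfloor k/L^4\rfloor,\qquad x=(x_1,\dots,x_k),\qquad y=(x_k,\dots,x_{k-p+1})^\top .
$$

For a vector $z$, put $\|z\|_*=\sup_\omega|\sum_jz_je^{ij\omega}|$. Convolution with $z$ has $\ell^2$ operator norm $\|z\|_*$. For vectors of length $O(k)$, Bernstein's inequality bounds $\|z\|_*$ by twice the maximum over a fixed grid of $O(k)$ frequencies.

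If $S\subset\mathbb R^k$ is symmetric and $F:S\to\mathbb R$ is odd and $\Lambda$-Lipschitz, then
$$
\mathbb P\big(x\in S,\ |F(x)|>C\Lambda\sqrt L\big)\le k^{-5}.\tag{17}
$$
Indeed, extend $F$ to $\mathbb R^k$ with the same Lipschitz constant, take the odd part, and apply Gaussian concentration.

**A good set.** Let $S$ be the symmetric set on which
$$
\|x\|_*\le C\sqrt{kL},\qquad\|y\|\le C\sqrt p,\qquad\|\hat\Gamma_{p+1}-\Gamma_{p+1}\|\le C\sqrt{pL/k}.
$$
We claim that $\mathbb P(S^c)=O(k^{-4})$. The first two conditions follow from Gaussian tail bounds.

For the third, $\|\hat\Gamma_{p+1}-\mathbb E\hat\Gamma_{p+1}\|$ is at most
$$
\sup_\omega\Big|\sum_{|j|\le p}(\hat\gamma_j-\mathbb E\hat\gamma_j)e^{ij\omega}\Big|.
$$
At each frequency this is a centered quadratic form with Frobenius norm $O(\sqrt{p/k})$ and operator norm $O(p/k)$. The Hanson–Wright inequality on the grid gives the required bound.

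The bias $\Gamma_{p+1}-\mathbb E\hat\Gamma_{p+1}$ has entries $|i-j|\gamma_{i-j}/k$, where $\gamma$ is the autocovariance. It equals $(p+1)/k$ times the difference of the Toeplitz matrices of $f$ and $f*F_{p+1}$. Its norm is therefore $O(p/k)$, which proves the claim.

On $S$ we have $\|\hat\Gamma_p^{-1}\|\le C$. For $x,x'\in S$, the two-sided sequence $d=\hat\gamma(x)-\hat\gamma(x')$ satisfies
$$
\|d\|_2\le\frac{\|x\|_*+\|x'\|_*}{k}\|x-x'\|\le C\sqrt{L/k}\,\|x-x'\|.\tag{18}
$$
Below, primes denote evaluation at $x'$.

**A bound that improves itself.** The vector $u=\hat\Gamma_p^{-1}y$ is an odd function of $x$, and
$$
u-u'=\hat\Gamma_p^{-1}\big(y-y'+(\hat\Gamma_p'-\hat\Gamma_p)u'\big).
$$
We have $\|(\hat\Gamma_p'-\hat\Gamma_p)u'\|\le\|d\|_2\|u'\|_*$. By (18), on $S\cap\{\|u\|_*\le B\}$ the map $u$ has Lipschitz constant at most $C(1+B\sqrt{L/k})$.

Apply (17) to the real and imaginary parts of its Fourier sums on the grid. After removing a further set of probability $O(k^{-4})$,
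$$
\|u\|_*\le C\sqrt{pL}\,\big(1+B\sqrt{L/k}\big)\le C\sqrt{pL}+B/2 .
$$
We may start from $B=Cp$, which is valid on all of $S$. After $O(L)$ iterations we obtain a symmetric set $S'\subset S$ with $\mathbb P(S')\ge1-O(k^{-3})$. On this set, $\|u\|_*\le C\sqrt{pL}$ and $u$ is $C$-Lipschitz.

**The prediction error.** Let $a$ be the true order-$p$ oracle coefficients, which satisfy $\|a\|\le C$. Then
$$
F:=g_k^{\rm YW}-a^\top y=r^\top u,\qquad r=(\hat\gamma_1,\dots,\hat\gamma_p)^\top-\hat\Gamma_pa .
$$
The vector $r$ consists of the last $p$ entries of $(\hat\Gamma_{p+1}-\Gamma_{p+1})(1,-a^\top)^\top$. Hence $\|r\|\le C\sqrt{pL/k}$ on $S$, and $|(r-r')^\top u'|\le C\|d\|_2\|u'\|_*$. For $x,x'\in S'$,
$$
|F-F'|\le\|r\|\,\|u-u'\|+|(r-r')^\top u'|\le CL\sqrt{p/k}\,\|x-x'\|\le\frac CL\|x-x'\| .
$$
Since $F$ is odd, (17) and Borel–Cantelli give $F=O(L^{-1/2})$ almost surely.

Finally, $a^\top y-m_k$ is centered Gaussian. Since $\log p\sim\log k$, its variance satisfies $\sigma_p^2-\sigma_k^2\le(c+o(1))/\log k$. Its probabilities of exceeding any fixed number greater than $\sqrt{2c}$ in modulus are therefore summable. This proves part 1.

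### Part 2: Lower Bound

Assume $c>0$. Use the stacked prior of Appendix A.4 with $N_i=n_i$ and $s_i^2=2c'/\log n_i$, where $c'>0$ is chosen below. By (16) and Borel–Cantelli, every predictor satisfies
$$
\limsup_k|g_k-m_k|\ge(1-C\eta)\sqrt{2c'}\quad\text{almost surely}.
$$
It remains to bound the memory of every density $f$ produced by the construction.

**The first $i$ scales.** Let $\Gamma_{k+1}$ be the covariance matrix of $f_i$, indexed by $0,\dots,k$. Then
$$
\sigma_k^{-2}(f_i)=(\Gamma_{k+1}^{-1})_{00}=\sum_{r\ge0}\big((I-\Gamma_{k+1})^r\big)_{00}.
$$
The matrix $I-\Gamma_{k+1}$ has norm at most $\eta$ and bandwidth less than $3n_i$. The terms with $r\le k/(3n_i)$ do not change when the matrix is enlarged. Hence
$$
d_k:=\sigma_k^2(f_i)-\sigma_\infty^2(f_i)\le C\eta^{k/(3n_i)}.\tag{19}
$$

**The later scales.** Put $\Psi=f-f_i$. Lemma 2 and (15) give $\|\Psi\|_2\le(1+C\eta)s_{i+1}$.

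Let $H_k$ and $H_\infty$ be the optimal prediction-error filters for $f_i$ of orders $k$ and $\infty$. They satisfy
$$
|H_\infty|^2=\sigma_\infty^2(f_i)/f_i,\qquad\int|H_k-H_\infty|^2f_i=d_k .
$$
Using $H_k$ as a candidate filter for $f$ gives
$$
\sigma_k^2(f)\le\sigma_\infty^2(f_i)+d_k+\int|H_k|^2\Psi .
$$

In the other direction, use the Szegő–Kolmogorov formula $\sigma_\infty^2(f)=\exp\int\log f$. Apply $e^z\ge1+z$, and then $\log(1+u)\ge u-(1+C\eta)u^2/2$ for $|u|\le2\eta$. This gives
$$
\sigma_\infty^2(f)\ge\sigma_\infty^2(f_i)+\int|H_\infty|^2\Psi-\tfrac12(1+C\eta)\|\Psi\|_2^2 .
$$
Subtracting the two bounds,
$$
\sigma_k^2(f)-\sigma_\infty^2(f)\le C\sqrt{d_k}+\frac{(1+C\eta)c'}{\log n_{i+1}}.
$$

Apply this for $n_i\log n_i\le k<n_{i+1}\log n_{i+1}$. On this range, (19) gives $\sqrt{d_k}\log k\to0$ uniformly as $i\to\infty$, and $\log k\le(1+o(1))\log n_{i+1}$. Therefore $\operatorname{mem}(x)\le(1+C\eta)c'$.

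Choose $c'=c/(1+C\eta)$. The constants in this part are absolute, so replacing $\eta$ by a small constant multiple of itself completes the proof. ∎
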